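# Minimal memory of non-invasive scalar-gain control in symmetrically coupled Van der Pol oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant Pyragas control compares the present state of a system with permuted copies of its past states. We ask how far into the past it has to reach. The setting is a network of identical Van der Pol oscillators with symmetric velocity coupling of strength $a$, and a Hopf branch whose critical mode is unique within its symmetry type. The controls are built from the symmetries of the branch and act on velocities with arbitrary real scalar gains. We determine, up to constant factors, the least memory that stabilizes the branch near its bifurcation point. As $a\to0$, it is either bounded or of order $a^{-1/2}$. As $a\to\infty$, it is either bounded or of order $a^{2r-1}(\log a)^{4s}$. The alternatives and the integers $r,s$ are read off from the coupling matrix and the symmetry group. For the cubic network of Balanov, Hooton, Krawcewicz and Rachinskii, the one type of branch that they could not stabilize needs memory of order $a^{-1/2}+a$.

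## 1. Introduction

An unstable periodic solution can often be made stable by a feedback that vanishes on it. For a solution of period $T$, Pyragas [2] proposed to feed back the difference $x(t-T)-x(t)$. In a symmetric system the target may satisfy finer relations $hx(t-\theta T)=x(t)$, where $h$ is a symmetry. Each of them yields a non-invasive term

$$\mathcal K\big(hx(t-\theta T)-x(t)\big)\tag{1}$$

with a gain $\mathcal K$. Such terms and their linear combinations were studied in [4, 5, 6], near a Hopf point mostly by the exchange of stability argument of [3].

Balanov, Hooton, Krawcewicz and Rachinskii [1] applied this method to eight Van der Pol oscillators placed at the vertices of a cube. Their controls act on velocities, have real scalar gains, and use delays shorter than one period. Ten of the twelve symmetry types of branches that they list become stable for every coupling strength $a$. The type ${}^+\mathbb Z_3^t$ is stabilized only for $a$ in a bounded interval. The type ${}^+D_3$ is not stabilized, and [1, Remark 3.4] conjectures that an obstruction found at $a=0$ persists for weak coupling.

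A symmetry relation remains true when an integer is added to $\theta$. One can therefore keep the scalar gains and let the control look further back. We call the longest delay, measured in periods, the *memory* of the control, and ask how much memory a given branch needs.

Long memory is known to help, as in the extended feedback of [7]. With time-dependent gains it stabilizes generic periodic orbits [8]. For constant gains there are qualitative obstructions, related to the absence of torsion [9] and to real Floquet multipliers [10, 11]. There is also a sufficient condition for a single scalar term (1), which requires the unstable twisted multipliers to lie in $(-e^2,-1)$ [12]. None of these results determines a minimal memory. The closest quantitative work that we know concerns scalar maps, where the minimal depth of a delayed feedback was found by means of extremal polynomials [13].

In this paper we find the order of the minimal memory for scalar velocity controls, at both weak and strong coupling. The network is arbitrary, and the branch is only required to satisfy the simplicity condition (A) below. The lower bounds allow gains of any size and sign, and the upper bounds are obtained by construction. For controls of this class, the conjectured obstruction turns out to hold for every fixed memory, and for all memories if the gains are non-negative. It disappears when both restrictions are lifted.

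We reduce stabilization to the requirement that certain holomorphic functions omit prescribed values. This viewpoint, and the use of the hyperbolic metric that comes with it, is borrowed from the theory of simultaneous stabilization (see [14] and the references there).

Section 2 describes the network and its branches, and Section 3 states the results. Proofs are given in Section 4 and conclusions in Section 5. The Appendix computes the data needed for cubes.

## 2. Uncontrolled system

Consider the system

$$\ddot x=(\alpha-x^2)\dot x-x-a\mathcal L\dot x,\qquad x\in\mathbb R^n.\tag{2}$$

Here products are componentwise, $\mathcal L$ is a real symmetric matrix, $a>0$, and $\alpha$ is the bifurcation parameter. In [1], $\mathcal L$ is one half of the graph Laplacian of the cube.

Let $H$ be a group of signed permutation matrices that commute with $\mathcal L$, with $-I\in H$. Let $\varphi:H\to\mathbb R/\mathbb Z$ be a homomorphism whose image has order $m$. A $T$-periodic function is called *symmetric* if

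$$hx(t-\varphi(h)T)=x(t)\qquad\text{for all }h\in H.$$

Define the $\mathcal L$-invariant spaces

$$X_k=\{v\in\mathbb C^n: hv=e^{2\pi ik\varphi(h)}v\ \text{ for all } h\in H\},\qquad X=X_1,\qquad Y=\bigoplus_{k\bmod m}X_k.$$

Thus $Y$ is the fixed space of $\ker\varphi$. We make the usual assumption of the equivariant Hopf theorem [15]:

**(A)** $\nu_o$ is a simple eigenvalue of $\mathcal L|_X$.

In particular $X\ne0$. Hence $\varphi(-I)=1/2$, the number $m$ is even, and $X_k=0$ for even $k$. Let $v\in X$ be a unit eigenvector for $\nu_o$, and put $\alpha_o=a\nu_o$ and $\beta=\sum_j|v_j|^4$. The following statement is standard.

**Theorem 2.1.** *Under (A), a branch $x_\alpha$ of symmetric $T_\alpha$-periodic solutions of (2), unique up to phase, bifurcates supercritically from zero at $\alpha_o$. With $\omega=2\pi/T_\alpha$, $x_\alpha(t)=y(\omega t)$ and a small amplitude $\rho$,*

$$y=\rho(ve^{it}+\bar ve^{-it})+O(\rho^3),\qquad \alpha=\alpha_o+\beta\rho^2+O(\rho^4),\qquad \omega=1+O(\rho^4).\tag{3}$$

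*Proof.* The function $y$ solves $\omega^2y''+\omega(a\mathcal L-\alpha)y'+y+\omega(y^3/3)'=0$. The $k$-th Fourier coefficient of a symmetric function lies in $X_k$. Therefore, at $(\alpha,\omega)=(\alpha_o,1)$, the kernel of the linear part on symmetric functions is spanned by $ve^{it}$ and $\bar ve^{-it}$. Lyapunov–Schmidt reduction gives

$$1-\omega^2-i\omega(\alpha-\alpha_o)+i\omega\beta\rho^2+O(\rho^4)=0,$$

and (3) follows from the implicit function theorem. ∎

An eigenvalue $\nu<\nu_o$ of $\mathcal L|_Y$ will be called a *rival*. It belongs to a mode that has all the purely spatial symmetries of the target and loses stability earlier. A rival is *resonant* if it is also an eigenvalue of $\mathcal L|_X$. We list the distinct rivals as

$$\nu_1>\nu_2>\dots>\nu_r,$$

and denote by $s$ the number of resonant rivals among $\nu_1,\dots,\nu_{r-1}$. The smallest rival is not counted in $s$.

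Table 1 gives these data for the cube, with the symmetry types named as in [1] (see the Appendix).

**Table 1.** Rivals of the branches on the cube.

| Symmetry of the branch | $\nu_o$ | Rivals |
|---|---|---|
| ${}^+S_4$ | 0 | none |
| ${}^-D_4^z,\ {}^-D_3^z,\ {}^-D_2^d,\ {}^-\mathbb Z_4^c,\ {}^-\mathbb Z_3^t$ | 1 | none |
| ${}^+D_4^d,\ {}^+D_2^d,\ {}^+\mathbb Z_4^c$ | 2 | none |
| ${}^+\mathbb Z_3^t$ | 2 | $\nu_1=0$, non-resonant |
| ${}^+D_3$ | 2 | $\nu_1=0$, resonant |
| ${}^-S_4^-$ | 3 | none |

## 3. Main Results

Throughout the paper, a *control* is a finite sum

$$\mathcal U=\sum_l b_l\big(h_l\dot x(t-\theta_lT_\alpha)-\dot x(t)\big),\qquad b_l\in\mathbb R,\quad h_l\in H,\quad \theta_l\ge0,\quad \theta_l\equiv\varphi(h_l)\pmod 1,\tag{4}$$

added to the right-hand side of (2). It vanishes on $x_\alpha$. The data $b_l,h_l,\theta_l$ may depend on $a$ but not on $\alpha$. The *memory* of (4) is $\max_l\theta_l$.

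A control *stabilizes the branch* if $x_\alpha$ is orbitally asymptotically stable for all $\alpha$ in some interval $(\alpha_o,\alpha^*)$. Let $L(a)$ be the least memory of such a control. We write $A\asymp B$ if $A/B$ lies between two positive constants that depend only on $\mathcal L,H,\varphi,\nu_o$.

**Theorem 3.1.** *Assume (A).*

*(i) If there is no resonant rival, then $L(a)\le1/m$ for all small $a$. If there is no rival at all, this holds for every $a>0$.*

*(ii) If $\nu$ is a resonant rival, then*

$$\pi^2L(a)^2\ge\frac1{a(\nu_o-\nu)}-\frac12\quad\text{for all }a>0,\qquad\text{and}\qquad L(a)\asymp a^{-1/2}\quad\text{as }a\to0.$$

*(iii) If $\nu$ is a resonant rival and $a(\nu_o-\nu)\le1/2$, then no control (4) with all $b_l\ge0$ stabilizes the branch, whatever its memory.*

**Theorem 3.2.** *Assume (A). The function $L$ is finite and bounded on compact subsets of $(0,\infty)$. If $r\ge1$, then $L(a)\ge1/m$ for all $a$, and*

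$$L(a)\asymp a^{2r-1}(\log a)^{4s}\qquad\text{as }a\to\infty.$$

Part (i) of Theorem 3.1 is the mechanism of [1], stated for a general network. Applying the two theorems to Table 1 gives Table 2.

**Table 2.** Minimal memory on the cube, for all $a>0$.

| Symmetry of the branch | Minimal memory |
|---|---|
| ${}^+D_3$ | $L(a)\asymp a^{-1/2}+a$ |
| ${}^+\mathbb Z_3^t$ | $L(a)\asymp1+a$ |
| the other ten types | $L(a)\le1/m$ |

**Remark 3.3.** For ${}^+D_3$, every control (4) of memory $L$ fails when $a<1/(1+2\pi^2L^2)$. Every control (4) with non-negative gains fails when $a\le1/4$. These are two precise forms of the conjecture in [1, Remark 3.4].

The obstruction in that remark is the inequality $\dim X>1$. Theorem 3.1 shows that the order of the modes in $X$ also matters. For example, ${}^-D_3^z$ has $\dim X=2$ as well, but its second mode loses stability after the target.

**Remark 3.4.** All odd exponents, and the logarithms, occur on cubes of higher dimension. On the $d$-cube, consider the branch born at $\alpha_o=ka$, $2\le k<d$, that is invariant under permutations of the coordinates. With the group $H$ described in the Appendix and $r=\lfloor k/2\rfloor$,

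$$L(a)\asymp a^{-1/2}\quad(a\to0),\qquad L(a)\asymp a^{2r-1}(\log a)^{4r-4}\quad(a\to\infty).$$

For $d=5$ and $k=4$, the second formula reads $L(a)\asymp a^3\log^4a$.

## 4. Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 4.1. Characteristic equations

For a control (4) and odd $k$, put

$$P(\zeta)=\sum_lb_l(1-e^{-2\pi\theta_l\zeta}),\qquad g(\lambda)=\lambda+\frac1\lambda,\qquad F_k(\zeta)=g(ik+\zeta)+P(\zeta),$$

$$D_k=\{a(\nu_o-\nu):\nu\in\operatorname{spec}\mathcal L|_{X_k}\},\qquad D=\{\nu_o-\nu:\nu\in\operatorname{spec}\mathcal L|_Y\}.$$

Then $D_k=D_{-k}=D_{k+m}\subset aD$ and $F_{-k}(\bar\zeta)=\overline{F_k(\zeta)}$. Note that $\operatorname{Re}g\ge0$ in the right half-plane.

Linearize the controlled system at $x=0$, $\alpha=\alpha_o$, $T=2\pi$. An eigenvector of $\mathcal L$ in $X_k$, associated with $\mu\in D_k$, contributes the characteristic roots $\lambda=ik+\zeta$, where $\zeta$ runs over the zeros of the entire function

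$$\chi(\zeta)=(ik+\zeta)\big(F_k(\zeta)-\mu\big).\tag{5}$$

Since $g(i+\zeta)=2\zeta+i\zeta^2/(1-i\zeta)$, we have

$$F_1(\zeta)=c_1\zeta+(c_2+i)\zeta^2+O(\zeta^3),\qquad c_1,c_2\in\mathbb R.\tag{6}$$

The term $i\zeta^2$, which real gains cannot change, drives the results on resonant rivals.

Put $\tau=2\pi/m$, $w=e^{-\tau\zeta}$ and $u=(1-w)/\tau$. Then $P$ is a real polynomial in $u$. Let

$$\Omega=\{(k,\zeta):\ k\ge1\text{ odd},\ \operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le m/2\}.$$

On $\Omega$, the variable $u$ lies in the disc $|u-1/\tau|\le1/\tau$, and $u\to0$ if and only if $\zeta\to0$.

**Lemma 4.1.** *(a) If a control stabilizes the branch, then $F_k(\zeta)\notin D_k$ for all odd $k$ and $\operatorname{Re}\zeta>0$. Moreover, either $c_1>0$, or $c_1=0\le c_2$.*

*(b) Let $P$ be a real polynomial in $u$ of degree $N$ that vanishes at $u=0$. If $c_1>0$ and $F_k(\zeta)\notin D_k$ on $\Omega\setminus\{(1,0)\}$, then $L(a)\le N/m$.*

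The condition $c_1\ge0$ is an odd-number restriction of the kind proved in [10].

*Proof.* We use the principle of linearized stability and instability for periodic solutions of delay equations [16, Chapter XIV]. In the rescaled time of Theorem 2.1 the delays do not depend on $\rho$. The monodromy operator has a compact power and is norm-continuous in $\rho$. At $\rho=0$ its non-zero eigenvalues are $e^{2\pi\lambda}$, where $\lambda$ runs over the characteristic roots. This proves the first assertion of (a).

Next we look for Floquet solutions $e^{\zeta t}\eta(t)$, with $\zeta$ small and $\eta$ symmetric, complex-valued and $2\pi$-periodic. With $\partial=d/dt+\zeta$, the equation for $\eta$ is

$$\omega^2\partial^2\eta+\omega\big(a\mathcal L-\alpha+P(\zeta)\big)\partial\eta+\eta+\omega\,\partial(y^2\eta)=0.$$

At $\rho=0$ this operator is diagonal with entries (5), and it depends on $\rho$ through terms $O(\rho^2)$. Eliminating all components except those along $ve^{it}$ and $\bar ve^{-it}$ therefore changes the two remaining equations by $O(\rho^4)$. Divide them by $\pm i+\zeta$. By (3), their matrix becomes

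$$\begin{pmatrix}F_1(\zeta)+\beta\rho^2&\beta\rho^2\\ \beta\rho^2&F_{-1}(\zeta)+\beta\rho^2\end{pmatrix}+O(\rho^4).$$

Its determinant, divided by $\rho^4$, converges locally uniformly in $z$ as $\rho\to0$:

- to $c_1z(c_1z+2\beta)$, if $c_1\ne0$ and $\zeta=\rho^2z$;
- to $z^2\big((c_2^2+1)z^2+2\beta c_2\big)$, if $c_1=0$ and $\zeta=\rho z$.

By Hurwitz's theorem there is a Floquet exponent with positive real part if $c_1<0$, and also if $c_1=0>c_2$. This proves (a). If $c_1>0$, there is an exponent $-2\beta\rho^2/c_1+o(\rho^2)$.

For (b), write $P=\sum_{j=0}^Np_jw^j$, so that $\sum p_j=0$. Let $\Pi$ be the average of the elements of $\ker\varphi$, and choose $h\in H$ with $\varphi(h)=1/m$. The control

$$\mathcal U=-b(I-\Pi)\dot x(t)-\sum_{j=0}^Np_jh^j\,\Pi\,\dot x(t-jT_\alpha/m)$$

has the form (4) and produces the given $P$. For large $b$, the linearization on $Y^\perp$ is stable.

On $Y$, every root with $\operatorname{Re}\lambda\ge0$, or its conjugate, is of the form $ik+\zeta$ with $(k,\zeta)\in\Omega$ and $F_k(\zeta)\in D_k$. So the only such roots are $\pm i$, and they are simple by (A) and $c_1\neq0$. For small $\rho$, all multipliers but two therefore stay inside the unit circle. The remaining two are the trivial multiplier and the one with exponent $-2\beta\rho^2/c_1+o(\rho^2)$. ∎

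Memory enters the lower bounds through a classical property of functions of exponential type (cf. [17]).

**Lemma 4.2.** *Suppose that the memory is at most $L$, and that all zeros $\zeta_j$ of (5) satisfy $\operatorname{Re}\zeta_j\le0$. Then*

$$\operatorname{Re}\frac{\chi'(\zeta)}{\chi(\zeta)}\ge-\pi L+\sum_j\operatorname{Re}\frac1{\zeta-\zeta_j}\qquad(\operatorname{Re}\zeta\ge0,\ \chi(\zeta)\ne0).\tag{7}$$

*Proof.* For every $J$, the function

$$e^{-2\pi L\zeta}\,\frac{\overline{\chi(-\bar\zeta)}}{\chi(\zeta)}\prod_{j\le J}\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}$$

is holomorphic and bounded in the closed right half-plane, and has modulus one on the imaginary axis. Hence its modulus is at most one. Taking the normal derivative of the logarithm of the modulus, and letting $J$ increase, gives (7) on the axis. Hadamard's factorization gives

$$(\chi'/\chi)'(\zeta)=-\sum_j(\zeta-\zeta_j)^{-2},\tag{8}$$

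so the difference between the two sides of (7) is constant. ∎

### 4.2. Functions that omit prescribed values

Let $\mathbb H=\{\operatorname{Re}u\ge0\}$. Let $\mathcal R$ be the set of real rational functions that are finite at infinity and have only negative real poles. The supremum norm on $\mathbb H$ is denoted by $\|\cdot\|$. We treat two kinds of functions at once, where $R\in\mathcal R$ and $b\in\mathbb R$:

- **(I)** $F=g(ik+\zeta)+R(u)$ on $\Omega$, with *main sheet* $k=1$;
- **(II)** $F=(2+i)u^2+bu+R(u)$ on $\mathbb H$, which is then the main sheet.

On the main sheet,

$$F=e_0+e_1u+(e_2+i)u^2+O(u^3),\qquad e_0,e_1,e_2\in\mathbb R.$$

On the other sheets, $|\operatorname{Im}F|\ge2$ for small $|u|$, because $k-1/k\ge8/3$.

We say that $F$ *avoids* a finite set $E\subset\mathbb R$ if $F\notin E$ wherever $u\ne0$. Since $F$ tends to infinity at infinity, it is then bounded away from $E$ on every set $|u|\ge\varepsilon$.

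**Lemma 4.3.** *Let $F$ avoid $E$. Each of the following changes can be made by adding an element of $\mathcal R$, in such a way that $F$ still avoids $E$.*

*(a) If $e_0\notin E$ and $d$ is the largest element of $E$ below $e_0$, one can achieve $e_0=d$ and $e_1>0$.*

*(b) If $e_0\in E$, one can keep $e_0$, achieve $e_1=0$, and give $e_2$ any real value.*

*(c) If $e_0\in E$, one can strictly decrease $e_0$.*

*In (b) and (c) the added function can have arbitrarily small norm. Consequently, if $0\in E$ and $e_0>0$, one can achieve $e_0=0<e_1$.*

*Proof.* Each increment below depends on a small $\delta>0$ and has norm at most one. As $\delta\to0$, it tends to zero uniformly on $|u|\ge\varepsilon$. Hence it suffices to check the main sheet for $0<|u|\le\varepsilon$. At every step we first choose $\varepsilon$, and then $\delta$. The new function is denoted by $\tilde F$.

(a) Add $-t\delta/(u+\delta)$, where $0<t\le\min(1,e_0-d)$. The values of $\tilde F$ lie within $O(\varepsilon)$ of the disc with diameter $[e_0-t,e_0]$. This disc meets $E$ at most in $e_0-t$, and

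$$\tilde F-(e_0-t)=u\Big(\frac t{u+\delta}+O(1)\Big)\ne0.$$

The new linear coefficient is $e_1+t/\delta>0$. Finitely many such steps reach $d$.

In (b) and (c) the increments have norm $O(\delta)$, so only the value $e_0$ needs attention.

(b) If $e_1\ne0$, add $-e_1\delta u/(u+\delta)$. Then

$$\tilde F-e_0=u^2\Big(\frac{e_1}{u+\delta}+O(1)\Big)\ne0.$$

Once $e_1=0$, we have $|F-e_0|\ge\frac34|u|^2$ near $u=0$. We may therefore add $t\big(\delta u/(u+\delta)\big)^2$ with $|t|\le\frac12$, whose modulus is at most $\frac12|u|^2$. This changes $e_2$ by $t$, and can be repeated.

(c) By (b), we may assume $e_1=0$ and $e_2=-2$. Add $-2\delta^2-4\delta u/(1+u)$. Then

$$\tilde F-e_0=-2(u+\delta)^2+iu^2+O\big((\varepsilon+\delta)|u|^2\big),$$

which is non-zero because $|u+\delta|\ge|u|$.

The last assertion follows by alternating (a) and (c). ∎

**Lemma 4.4.** *For every real $e$, there is a real polynomial $P_*(u)$, arbitrarily small on $\Omega$, such that $F_k^*=g(ik+\zeta)+P_*$ has no zeros on $\Omega\setminus\{(1,0)\}$ and $F_1^*=(e+i)u^2+O(u^3)$.*

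*Proof.* In case (I), start with a small positive multiple of $u/(1+u)$. Its real part is positive for $u\ne0$, so $F$ avoids $\{0\}$. Apply Lemma 4.3(b). The result satisfies $|F|\ge c|u|^2$ on $\Omega$. Write the resulting $R$ as its quadratic Taylor polynomial plus $u^3R_3$, and replace $R_3$ by a close real polynomial approximation on the disc $|u-1/\tau|\le1/\tau$. ∎

The next lemma turns rational functions into polynomials of controlled degree.

**Lemma 4.5.** *For integers $M,N\ge1$ and $t>0$, there is a real polynomial $q(u)$ of degree at most $2MN$ such that $q(-t)=0$ and, on $\Omega$,*

$$|q(u)-1|\le C\left(\frac{\min\big(N|u|,\,(N|u|)^{-1}\big)}{(1+\tau t)^N-1}\right)^M,$$

*where $C$ depends only on $M$ and $m$.*

*Proof.* Put $B(u)=(1-w^N)^2/(N(1-w))$ with $w=1-\tau u$, and $q=1-\big(B(u)/B(-t)\big)^M$. For $|w|\le1$ we have $|1-w^N|\le\min(2,N|1-w|)$. For $w=1+\tau t$ we have $|B|\ge w^N-1$. ∎

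To *remove the poles* of a function in $\mathcal R$ means to multiply it by one such $q$ for each pole $-t$, counted with multiplicity. The result is a real polynomial whose degree is at most the sum of the degrees of these factors.

### 4.3. Proof of Theorem 3.1

**Step 1: part (i).** Take $P=u$, so that $c_1=3$. On $\Omega$ we have $\operatorname{Re}F_k>0$ unless $u=0$, and then $F_k=i(k-1/k)$. So away from $(1,0)$, the functions $F_k$ omit $(-\infty,0]$. By Lemma 4.1(b), this settles the case without rivals. Moreover, $|F_k|\ge c$ for all $k\ge3$. If no rival is resonant, then $D_1\subset(-\infty,0]$, and the same lemma applies for small $a$.

**Step 2: the lower bound in (ii).** Take a stabilizing control of memory $L$. Put $\Lambda=\pi L$ and $\mu=a(\nu_o-\nu)$. By Lemma 4.1(a), we can use Lemma 4.2 with $k=1$ for both values $0,\mu\in D_1$.

First take the value $0$. If $c_1>0$, subtract the term of the zero $\zeta_j=0$ from both sides of (7) and let $\zeta\to0$. The remaining terms of the sum are non-negative, so $c_2/c_1\ge-\Lambda$. Together with Lemma 4.1(a), this gives in all cases

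$$c_1\ge0,\qquad c_2\ge-\Lambda c_1.\tag{9}$$

Now take the value $\mu$. Write $-1/\zeta_j=x_j+iy_j$, so that $x_j\ge0$, and put $t=c_1/\mu\geq 0$. At $\zeta=0$, formulas (6)–(8) give

$$\sum x_j\le\Lambda-t,\qquad\sum(x_j+iy_j)^2=t^2-1+\frac{2(c_2+i)}\mu.$$

The imaginary part of the second relation says that $\sum x_jy_j=1/\mu$. Its real part and (9) give

$$\sum y_j^2\le(\Lambda-t)^2+1-t^2+2\Lambda t=\Lambda^2+1.$$

By the Cauchy–Schwarz inequality, $1/\mu\le\Lambda\sqrt{\Lambda^2+1}\le\Lambda^2+\frac12$.

**Step 3: the upper bound in (ii).** For large $b$, the function $2(z+b)^2+iz^2$ has modulus at least $b^2$ on $\mathbb H$, so it avoids $D$. Lemma 4.3, case (II), turns it into a function

$$\Phi(z)=(2+i)z^2+z\psi(z),\qquad\psi\in\mathcal R,\quad\psi(0)>0,$$

that avoids $D$ and does not depend on $a$. It follows that

$$|\Phi(z)-d|\ge c(|z|+|z|^2)\qquad(z\in\mathbb H,\ d\in D).\tag{10}$$

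Put $z=u/\sqrt a$. Remove the poles of $\psi(u/\sqrt a)$ with $M=1$ and $N=\lceil K/\sqrt a\rceil$, where $K$ is a large constant. This gives a polynomial $\tilde\psi(u)=\psi(z)(1+O(1/K))$ of degree $O(K/\sqrt a)$. Take $P_*$ from Lemma 4.4 with $e=2$, and set

$$P=P_*+\sqrt a\,u\,\tilde\psi.$$

Then $c_1=\sqrt a\,\psi(0)>0$. For $k=1$ and $0<|u|\le\varepsilon$,

$$F_1/a=\Phi(z)+O\big(\varepsilon|z|^2+|z|/K\big).$$

By (10), this is not in $D$ if $\varepsilon$ and $1/K$ are fixed small enough. Where $k\ge3$ or $|u|\ge\varepsilon$, we have $|F_k^*|\ge c$ and $F_k-F_k^*=O(\sqrt a)$, so $F_k\notin aD$ for small $a$. Lemma 4.1(b) gives $L(a)\le Ca^{-1/2}$.

**Step 4: part (iii).** Let all $b_l\ge0$ and $\mu=a(\nu_o-\nu)\le\frac12$. There is $\sigma\in(0,\frac14]$ with $2\sigma+P(\sigma)=\mu$, and $P'(\sigma)\ge0$. For $x\ge0$,

$$x^2e^{-3x/4}=xe^{-x/4}\cdot xe^{-x/2}\le\tfrac32(1-e^{-x}).$$

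Hence $|P''|\le\frac32P(\sigma)/\sigma^2$ in the disc $|\zeta-\sigma|\le\sigma^2$. Recall that $F_1=2\zeta+P+i\zeta^2/(1-i\zeta)$. On the boundary of the disc,

$$\big|F_1(\zeta)-\mu-(2+P'(\sigma))(\zeta-\sigma)\big|\le\sigma^2\Big(\frac{1+\sigma}{1-\sigma}+\frac34\Big(\frac12-2\sigma\Big)\Big)\le\frac53\sigma^2.$$

The linear term has modulus at least $2\sigma^2$ there. By Rouché's theorem, $F_1=\mu$ at a point of the disc. By Lemma 4.1(a), the control does not stabilize the branch. ∎

### 4.4. Proof of Theorem 3.2: finiteness and the lower bound

Fix $a$. In case (I), a constant $R>\max(aD)$ gives a function that avoids $aD$. Lemma 4.3 turns it into one with $R(0)=0$ and $c_1>0$. Then $|F|\ge c|u|$ on $\Omega$, and $F$ is bounded away from the non-zero elements of $aD$. These properties survive a small change of $a$ and the replacement of $R/u$ by a close real polynomial approximation. By Lemma 4.1(b), $L$ is locally bounded.

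From now on let $r\ge1$, and put $\mu_j=a(\nu_o-\nu_j)$, so that $0<\mu_1<\dots<\mu_r$. A control of memory zero has $P=0$, and $g$ takes the value $\mu_1$ in the right half-plane. Hence $L(a)\ge1/m$.

Let $a$ be large, and take a stabilizing control of memory at most $L$, where $L\ge1$. The constants below depend neither on $a$ nor on the control.

We use the sharp form of Landau's theorem [18]. If $\phi$ is holomorphic in the unit disc and omits $0$ and $1$, then $|\phi'(0)|\le2|\phi(0)|\big(C_0+\big|\log|\phi(0)|\big|\big)$, where $C_0$ is an absolute constant. In the right half-plane this reads

$$\operatorname{Re}\zeta\,|\phi'|\le|\phi|\big(C_0+\big|\log|\phi|\big|\big).\tag{11}$$

If $k\ne k'$ are odd and $\mu_j\in D_k\cap D_{k'}$, then (11) applies to

$$\phi_{k,k'}=\frac{F_k-\mu_j}{F_k-F_{k'}}.$$

Indeed, with $\lambda=ik+\zeta$ and $\lambda'=ik'+\zeta$, the denominator equals $(\lambda-\lambda')(1-1/(\lambda\lambda'))$. It does not vanish, since $\lambda\lambda'=1$ and $\operatorname{Re}\lambda=\operatorname{Re}\lambda'>0$ would imply $|\lambda|=1$, $\lambda'=\bar\lambda$ and $|k-k'|<2$. The values $0$ and $1$ are omitted by Lemma 4.1(a).

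**Step 1.** Put $Q=P+\zeta$, so that $F_k=Q+ik+(ik+\zeta)^{-1}$. We claim that for every $j$,

$$\operatorname{Re}\zeta\,|Q'(\zeta)|\le C+|\operatorname{Re}Q(\zeta)-\mu_j|\qquad(\operatorname{Re}\zeta>0).\tag{12}$$

First let $\operatorname{Re}Q(\zeta)=\mu_j$. The indices $k$ with $\mu_j\in D_k$ contain a residue class modulo $m$. Choose $k$ and $k'=k+m$ in this class so that $|k+\operatorname{Im}Q(\zeta)|\le C$ and $|\lambda|,|\lambda'|\ge2$. Then $|\phi_{k,k'}(\zeta)|\le C$, and (11) gives $|\phi_{k,k'}'(\zeta)|\le C/\operatorname{Re}\zeta$. Differentiate the identity $F_k-\mu_j=\phi_{k,k'}(F_k-F_{k'})$ and use $|\lambda|^{-2},|\lambda'|^{-2}\le1/\operatorname{Re}\zeta$. This gives (12) at such points.

For the other points we use the argument of Ahlfors [19]. Take a disc whose closure lies in the open half-plane. Let $\varrho\ge1/\operatorname{Re}\zeta$ be its Poincaré density of curvature $-1$. The function

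$$\Psi=\frac{|Q'|}{(C+|\operatorname{Re}Q-\mu_j|)\,\varrho}$$

vanishes on the boundary of the disc and is at most one where $\operatorname{Re}Q=\mu_j$. Wherever $\Psi>1$, we have $\Delta\log\Psi=\varrho^2(\Psi^2-1)>0$. So $\Psi$ has no maximum above one. Exhausting the half-plane by discs proves (12).

**Step 2.** On $[0,\infty)$ the function $Q$ is real, starts at $0$ and tends to $+\infty$. Let $\sigma_j^\pm$ be the first point at which $Q=\mu_j\pm1$. We claim that

$$\sigma_1^-\ge ca/L,\qquad\sigma_{j+1}^-\ge ca^2\sigma_j^+\quad(1\le j<r),\qquad\sigma_r^-\le C.\tag{13}$$

For the first inequality, choose $1\le k<m$ with $\mu_1\in D_k$. By (7), $|\chi(\sigma)|\ge e^{-\pi}|\chi(0)|\ge ca$ for $0\le\sigma\le1/L$. Since $F_k-Q$ is bounded there, continuity gives $Q\le\mu_1-ca$ on $[0,1/L]$. Now integrate (12) from $1/L$ to $\sigma_1^-$.

For the second, use (12) for both $j$ and $j+1$:

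$$\log\frac{\sigma_{j+1}^-}{\sigma_j^+}\ge\int_{\mu_j+1}^{\mu_{j+1}-1}\frac{dy}{C+\min(y-\mu_j,\ \mu_{j+1}-y)}\ge2\log a-C.$$

For the third, take $\sigma>\sigma_r^-$ with $Q(\sigma)=\mu_r$. Since $P$ has period $im$, we have $Q(\sigma+im)=\mu_r+im$. Integrating (12) along this vertical segment gives $\log(1+m/C)\le m/\sigma$.

**Step 3.** Let $j<r$ and let $\nu_j$ be resonant. We show that

$$\sigma_j^+\ge c(\log a)^4\sigma_j^-.\tag{14}$$

By (13), $\sigma_j^+\le Ca^{-2}$. For real $\sigma$,

$$F_{\pm1}(\sigma)=Q(\sigma)+\frac{\sigma\pm i\sigma^2}{1+\sigma^2}.$$

So there are points $\sigma_j^-<t_-<t_0<t_+<\sigma_j^+$ such that $\operatorname{Re}F_1-\mu_j$ equals $-1/a$, $0$, $1/a$ at $t_-,t_0,t_+$, respectively. At these five points:

- $|\phi_{1,1+m}|$ is of order $1$ at $\sigma_j^\pm$ and of order $1/a$ at $t_\pm$;
- $|\phi_{1,-1}|$ equals $\frac12$ at $t_0$ and is at least $ca^3$ at $t_\pm$.

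By (11), the quantity $C_0+\big|\log|\phi|\big|$ changes at most by the factor $\sigma'/\sigma$ between real points $\sigma<\sigma'$. Hence each of the four ratios of consecutive points is at least $c\log a$. This proves (14).

Combining (13), (14) and $\sigma_j^+\ge\sigma_j^-$, we obtain $L\ge c\,a^{2r-1}(\log a)^{4s}$. ∎

### 4.5. Proof of Theorem 3.2: the upper bound

We construct a function that crosses the levels $\mu_1,\dots,\mu_r$ as fast as (13) and (14) allow. The next lemma provides the crossing of a resonant level.

**Lemma 4.6.** *There are constants $c,C>0$ with the following property. For all small $\sigma>0$, with $\ell=\log^2\sigma$, there is $G\in\mathcal R$ such that, on $\mathbb H$,*

$$\|G\|\le\tfrac12,\quad G(0)\le-c,\quad G(\infty)\ge c,\quad |G(u)-G(0)|\le\frac{C\ell|u|}\sigma,\quad|G(u)-G(\infty)|\le\frac{C\ell\sigma}{|u|},\tag{15}$$

$$|G(u)+iu^2|\ge c(|u|+\sigma)^2\qquad\text{for }|u|\le c.\tag{16}$$

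*The function $G$ has at most $C|\log\sigma|$ poles, counted with multiplicity, all of modulus at least $c\sigma/\ell$.*

*Proof.* Apply Lemma 4.3(c) to $(2+i)z^2$ with $E=\{0\}$. We get $\gamma(z)=2z^2+R(z)$ with $\gamma(0)<0$ and

$$|\gamma(z)+iz^2|\ge c(1+|z|)^2\quad\text{on }\mathbb H.\tag{17}$$

Let $V(x)=(1+2x)/(1+x)$. For $x\in\mathbb H$ and integers $p\ge1$,

$$1\le|V|\le2,\qquad|V^p-1|\le e^{p|x|}-1,\qquad|2^{-p}V^p-1|\le p/|x|.\tag{18}$$

For a small constant $\eta$ and a large constant $Z$, put

$$p=\Big\lfloor\log_2\frac\eta{\sigma^2}\Big\rfloor,\qquad p'=\Big\lfloor\log_2\frac\eta{(Zp\sigma)^2}\Big\rfloor,\qquad z=\frac u\sigma,\qquad x=\frac z{Zp},\qquad x'=\frac1{Zpz},$$

$$G=\sigma^2\gamma(z)\,\Gamma,\qquad\Gamma=\frac{V(x)^{p'}}{(1+x)^2}\,V(x')^p.$$

Here $p'\le p$ and $p'\sim p\sim2\log_2(1/\sigma)$. The statement about poles is clear.

For $|z|\ge1$, (18) gives $|\gamma\Gamma|\le C(Zp)^22^{p'}$. For $|z|\le1$, it gives $|\gamma\Gamma|\le C2^p$. So $\|G\|\le C\eta$ with $C$ independent of $Z$, and we fix $\eta$ to make $\|G\|\le\frac12$. Also,

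$$G(0)=\gamma(0)\sigma^22^p\le\gamma(0)\eta/2,\qquad G(\infty)=2(Zp\sigma)^22^{p'}\ge\eta.$$

By (18), $G=G(\infty)(1+O(Zp^2/|z|))$ for $|z|\ge Zp^2$, and $G=G(0)(1+O(Zp^2|z|))$ for $|z|\le1/(Zp^2)$. Since $G$ is bounded, this proves (15).

To prove (16), choose $Z_0$ such that $|\gamma(z)|\ge\frac32|z|^2+c$ whenever $|z|\notin[1/Z_0,Z_0]$. For $|z|\in[1/Z_0,Z_0]$ we have $\Gamma=1+O(Z_0/Z)$, so (16) follows from (17) once $Z$ is fixed large enough.

For the other $z$ with $|z|\le p^3$, it suffices to show that $|\Gamma|\ge1$. Put $e^t=|1+x|^2$. Then $|1+2x|^2\ge2e^t-1$, and hence

$$\log|\Gamma|^2\ge p'\log(2-e^{-t})-t.$$

The right-hand side is concave, vanishes at $t=0$, and is positive at $t=2\log(1+p^2)$. So it is non-negative on the required range.

Finally, for $|z|\ge p^3$ we have $G=G(\infty)+O(1/p)$, which gives (16) for small $|u|$. ∎

For $\ell=1$, the function $G=\frac12(u-\sigma)/(u+\sigma)$ satisfies (15). It will serve for non-resonant levels.

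We now choose, in this order:

1. a small constant $\varepsilon$;
2. a small polynomial $P_*$ from Lemma 4.4, with $e=0$;
3. a small constant $\sigma_r$;
4. a small constant $\kappa$.

Then $a$ is taken large. The constants in (20)–(23) do not depend on $\kappa$ or $a$.

**Step 1: one function for each level.** Put $\ell_r=\log^2\sigma_r$. For $1\le j<r$, put $\ell_j=\log^2a$ if $\nu_j$ is resonant, and $\ell_j=1$ otherwise. Define $\sigma_{r-1},\dots,\sigma_1$ and the numbers $u_j^\pm$ by

$$u_j^\pm=\sigma_j(a\ell_j)^{\pm1}\quad(1\le j\le r),\qquad u_j^+=\kappa^2u_{j+1}^-\quad(0\le j<r),\qquad u_0^-=0.$$

For large $a$ we have $a^{-2r}\le\sigma_j\le a^{-1}$ when $1\le j<r$, and

$$\frac1{u_0^+}\asymp a\prod_{j=1}^{r-1}(a\ell_j)^2=a^{2r-1}(\log a)^{4s}.\tag{19}$$

Let $G_j$ be the function of Lemma 4.6 at scale $\sigma_j$ if $j=r$ or $\nu_j$ is resonant. Otherwise let $G_j=\frac12(u-\sigma_j)/(u+\sigma_j)$. In all cases (15) holds with $\sigma_j$ and $\ell_j$.

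For $A\ge1$, put $S_A(x)=1+(A-1)x/(x+A)$. On $\mathbb H$,

$$|S_A-1|\le|x|,\qquad|S_A|\le A,\qquad|S_A-A|\le\frac{A^2}{|x|},\qquad\operatorname{Re}S_A\ge1+(A-1)\Big|\frac x{x+A}\Big|^2.$$

Let $\mu_0=0$, $y_j=(\mu_j+\mu_{j+1})/2$ for $0\le j<r$, and $y_r=\mu_r+a$. With $z=u/\sigma_j$, define

$$f_0=\frac{y_0u}{u+u_0^+},\qquad f_j=\mu_j+G_j(u)\,S_A\Big(\frac{\varepsilon z}{\ell_j}\Big)\,S_{A'}\Big(\frac\varepsilon{\ell_jz}\Big)\quad(1\le j\le r),$$

where $A=(y_j-\mu_j)/G_j(\infty)$ and $A'=(y_{j-1}-\mu_j)/G_j(0)$. Both $A$ and $A'$ are of order $a$. By (15) and the bound $|S_A-1|\le|x|$, for $j\ge1$,

$$f_j-\mu_j=\begin{cases}G_j(\infty)\,S_A(\varepsilon z/\ell_j)+O(\sqrt\varepsilon),&|z|\ge\ell_j/\sqrt\varepsilon,\\ G_j(0)\,S_{A'}(\varepsilon/(\ell_jz))+O(\sqrt\varepsilon),&|z|\le\sqrt\varepsilon/\ell_j,\\ G_j(u)\,(1+O(\sqrt\varepsilon)),&\text{otherwise}.\end{cases}\tag{20}$$

The implied constants here are also independent of $\varepsilon$ and $\sigma_r$. Using the other bounds on $S_A$, we obtain

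$$\|f_j\|\le Ca,\qquad|f_j-y_j|\le Ca\,\frac{u_j^+}{|u|}\quad(j\ge0),\qquad|f_j-y_{j-1}|\le Ca\,\frac{|u|}{u_j^-}\quad(j\ge1).\tag{21}$$

**Step 2: distance from the forbidden values.** Put $M=4r+1$ and

$$W_j(u)=\min\Big(1,\ \frac{|u|}{u_j^+}+\frac{u_j^-}{|u|}\Big).$$

Let $(k,\zeta)\in\Omega$ with $u\ne0$. If $j<r$, assume also that $|u|\le a^{-1/2}$. We claim that

$$|F_k^*+f_j-\mu|\ge c\,a\,W_j^M\qquad\text{for all }\mu\in D_k.\tag{22}$$

Note that $\operatorname{Re}F_k^*\ge-\sup_\Omega|P_*|$ everywhere, and that $\operatorname{Re}F_k^*=O(|u|)$ as $u\to0$, uniformly in $k$.

Let $\mu\ne\mu_j$. We have $\operatorname{Re}f_0\in[0,y_0]$, and $\operatorname{Re}f_j\in[y_{j-1}-1,\,y_j+1]$ for $j\ge1$. The case $\mu>\mu_j$ occurs only for $j<r$, when $u$ is small. So the left-hand side of (22) is at least $ca$.

Let $\mu=\mu_j$ and $j=0$. Then

$$\operatorname{Re}f_0=y_0\,\frac{|u|^2+u_0^+\operatorname{Re}u}{|u+u_0^+|^2}\ge ca\,(W_0^2+\operatorname{Re}u),\qquad\operatorname{Re}F_k^*\ge\operatorname{Re}P_*\ge-C(|u|^2+\operatorname{Re}u).$$

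Since $|u|\le W_0$, this gives (22).

Let $\mu=\mu_j$ and $j\ge1$. In the first two cases of (20), use the lower bound for $\operatorname{Re}S_A$. Its constant term absorbs the error $O(\sqrt\varepsilon)$ and any contribution of $\operatorname{Re}F_k^*$ of the opposite sign, because $\varepsilon$, $P_*$ and $\sigma_r$ are small. This leaves $|\operatorname{Re}(F_k^*+f_j-\mu_j)|\ge caW_j^2$.

In the third case of (20), we have $W_j\le C/a$, so it suffices to bound the left-hand side of (22) below by $ca^{-4r}$. Here $|u|\le\ell_j\sigma_j/\sqrt\varepsilon$, which is as small as we wish.

- If $k\ge3$, then $|\operatorname{Im}F_k^*|\ge2$ and $|f_j-\mu_j|\le1$.
- If $k=1$, then $\nu_j$ is resonant and (16) holds. In particular, $|G_j|\le C|G_j+iu^2|$. Hence
$$F_1^*+f_j-\mu_j=G_j+iu^2+O\big(\sqrt\varepsilon\,|G_j|+|u|^3\big)$$
has modulus at least $c\sigma_j^2\ge ca^{-4r}$.

This proves (22).

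**Step 3: gluing.** For $0\le j<r$, put $\delta_j=u_j^+/\kappa=\kappa u_{j+1}^-$. These numbers increase with $j$ and are at most $C/a$. By (21),

$$|f_j-f_{j+1}|\le C\kappa a\Big(\frac{\delta_j}{|u|}+\frac{|u|}{\delta_j}\Big).$$

The function $\vartheta(x)=\big(1-(x/(1+x))^{M+1}\big)^{M+1}$ is bounded on $\mathbb H$. It satisfies $|\vartheta|\le C|x|^{-M-1}$ and $|1-\vartheta|\le C|x|^{M+1}$. Set

$$f=f_r+\sum_{l=0}^{r-1}\vartheta(u/\delta_l)\,(f_l-f_{l+1}).$$

Then

$$f-f_j=\sum_{l<j}\vartheta(u/\delta_l)(f_l-f_{l+1})-\sum_{l\ge j}\big(1-\vartheta(u/\delta_l)\big)(f_l-f_{l+1}).$$

Put $\delta_{-1}=0$ and $\delta_r=\infty$. For $\delta_{j-1}\le|u|\le\delta_j$, we get

$$|f-f_j|\le C\kappa a\Big[\Big(\frac{\delta_{j-1}}{|u|}\Big)^M+\Big(\frac{|u|}{\delta_j}\Big)^M\Big]\le C\kappa\,a\,W_j^M.\tag{23}$$

Fix $\kappa$ so small that this is at most one third of the right-hand side of (22).

**Step 4: passing to a polynomial.** The function $f\in\mathcal R$ has norm $O(a)$. We remove its poles by Lemma 4.5, with the above $M$. Put $W=\min(|u|/u_0^+,\ u_0^+/|u|)$, and note that $W\le W_j$ for all $j$.

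The functions $G_j$ contribute $O(\log a)$ poles, of modulus at least $c\sigma_j/\ell_j\ge c\,a\,u_0^+$. For these, take $N=\lceil1/(\sqrt a\,u_0^+)\rceil$. Since $au_0^+\le C$, we get

$$|q-1|\le C\big(\sqrt a\,e^{-c\sqrt a}\big)^MW^M.$$

There are $O(1)$ other poles, all of modulus at least $cu_0^+$. For these, take $N=\lceil K/u_0^+\rceil$ with a large constant $K$. Then

$$|q-1|\le C\big(Ke^{-cK}\big)^MW^M.$$

The resulting polynomial $\tilde f$ has degree $O(1/u_0^+)$. For large $K$ and $a$, the difference $|\tilde f-f|$ is at most one third of the right-hand side of (22), for every $j$.

Put $P=P_*+\tilde f$. By (22) and (23), $F_k\notin D_k$ on $\Omega$ wherever $u\ne0$. Near $u=0$ we have $\tilde f=f_0+O(u^M)$. Therefore $P$ vanishes at $u=0$, $c_1=y_0/u_0^+>0$, and $F_k(0)$ is not real for $k\ge3$. Lemma 4.1(b) and (19) give $L(a)\le Ca^{2r-1}(\log a)^{4s}$. ∎

## 5. Conclusions

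Under assumption (A), the memory that a scalar velocity control needs is governed by the modes that share the spatial symmetries of the target and lose stability before it. At weak coupling, all that matters for its order is whether one of them shares the full spatio-temporal symmetry. At strong coupling, the smallest rival costs a factor $a$. Each further rival costs a factor $a^2$, or $a^2\log^4a$ if it is resonant. This accounts for both exceptional branches of the cubic network in [1].

The results are local at the Hopf point, and we have not estimated the length of the interval $(\alpha_o,\alpha^*)$. The constants in the upper bounds are not explicit. The lower bounds concern the class (4), and do not cover matrix gains or feedback of positions.

## 6. Appendix

We label the vertices of the $d$-cube by $\xi\in\{\pm1\}^d$ and regard vectors as functions of $\xi$. Let $\mathcal L$ be one half of the graph Laplacian. It acts as multiplication by $k$ on products of $k$ distinct coordinates. Let $E_k$ be the sum of all such products, and let $J$ be the map $\xi\mapsto-\xi$.

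**The case $d=3$.** The twelve groups are listed in the Appendix of [1]. For each of them, $X\cap\ker(\mathcal L-\nu_o)$ is a line, so (A) holds. Up to a symmetry of the cube, and with $\epsilon=e^{2\pi i/3}$, these lines are spanned by:

- $1$ for ${}^+S_4$, and $E_3$ for ${}^-S_4^-$;
- $\xi_3$, $\ E_1$, $\ \xi_1+\xi_2$, $\ \xi_1+i\xi_2$, $\ \xi_1+\epsilon\xi_2+\epsilon^2\xi_3$ for ${}^-D_4^z$, ${}^-D_3^z$, ${}^-D_2^d$, ${}^-\mathbb Z_4^c$, ${}^-\mathbb Z_3^t$, respectively;
- the same five functions multiplied by $E_3$ for ${}^+D_4^d$, ${}^+D_3$, ${}^+D_2^d$, ${}^+\mathbb Z_4^c$, ${}^+\mathbb Z_3^t$, respectively.

For the types marked with a minus, $-J\in\ker\varphi$, so the spectrum of $\mathcal L|_Y$ lies in $\{1,3\}$. For ${}^-S_4^-$, the kernel also contains the half-turns about the three coordinate axes, which excludes the eigenvalue $1$. Hence these types have no rivals.

For the types marked with a plus, $J\in\ker\varphi$, so the spectrum lies in $\{0,2\}$. The only possible rival is $0$, whose eigenfunction is constant.

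- The groups ${}^+D_4^d$, ${}^+D_2^d$ and ${}^+\mathbb Z_4^c$ contain a rotation $h$ with $\varphi(h)=1/2$. Then $-h\in\ker\varphi$, and the constants are not in $Y$.
- For ${}^+\mathbb Z_3^t$, we have $\ker\varphi=\langle J\rangle$ and $m=6$. The constants lie in $X_3$, so the rival is non-resonant.
- For ${}^+D_3$, we have $m=2$ and $X=Y=\operatorname{span}(1,E_2)$, so the rival is resonant.

**General $d$.** Let $H$ be generated by $-I$, $J$ and the permutations of the coordinates. Define $\varphi$ by $hE_k=e^{2\pi i\varphi(h)}E_k$. Then $m=2$, and $X=Y$ is spanned by the $E_j$ with $j\equiv k\pmod2$. Thus (A) holds with $\nu_o=k$, and the rivals $k-2,k-4,\dots$ are all resonant. For $k\ge2$ this gives $r=\lfloor k/2\rfloor$ and $s=r-1$, as used in Remark 3.4.

## References

[1] Z. Balanov, E. Hooton, W. Krawcewicz, D. Rachinskii, Non-invasive stabilization of periodic orbits in $O_4$-symmetrically coupled Van der Pol oscillators, arXiv:1608.04884.

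[2] K. Pyragas, Continuous control of chaos by self-controlling feedback, Phys. Lett. A 170 (1992) 421–428.

[3] B. Fiedler, V. Flunkert, M. Georgi, P. Hövel, E. Schöll, Refuting the odd-number limitation of time-delayed feedback control, Phys. Rev. Lett. 98 (2007) 114101.

[4] B. Fiedler, V. Flunkert, P. Hövel, E. Schöll, Delay stabilization of periodic orbits in coupled oscillator systems, Phil. Trans. R. Soc. A 368 (2010) 319–341.

[5] C. M. Postlethwaite, G. Brown, M. Silber, Feedback control of unstable periodic orbits in equivariant Hopf bifurcation problems, Phil. Trans. R. Soc. A 371 (2013) 20120467.

[6] I. Schneider, Equivariant Pyragas control, Master's thesis, Freie Universität Berlin, 2014.

[7] J. E. S. Socolar, D. W. Sukow, D. J. Gauthier, Stabilizing unstable periodic orbits in fast dynamical systems, Phys. Rev. E 50 (1994) 3245–3248.

[8] J. Sieber, Generic stabilizability for time-delayed feedback control, arXiv:1508.05671.

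[9] W. Just, T. Bernard, M. Ostheimer, E. Reibold, H. Benner, Mechanism of time-delayed feedback control, Phys. Rev. Lett. 78 (1997) 203–206.

[10] E. Hooton, P. Kravetc, D. Rachinskii, Equivariant versions of odd number theorem, arXiv:1701.00297.

[11] B. de Wolff, I. Schneider, Geometric invariance of determining and resonating centers: odd- and any-number limitations of Pyragas control, arXiv:2103.09168.

[12] B. de Wolff, Equivariant Pyragas control of discrete waves, arXiv:2210.02211.

[13] D. Dmitrishin, A. Khamitova, A. Korenovskyi, A. Stokolos, Fejér and Suffridge polynomials in the delayed feedback control theory, arXiv:1408.0163.

[14] W. Bergweiler, A. Eremenko, Goldberg's constants, arXiv:1111.2296.

[15] M. Golubitsky, I. Stewart, Hopf bifurcation in the presence of symmetry, Arch. Rational Mech. Anal. 87 (1985) 107–165.

[16] O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, H.-O. Walther, Delay Equations: Functional-, Complex-, and Nonlinear Analysis, Springer, 1995.

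[17] B. Ya. Levin, Distribution of Zeros of Entire Functions, American Mathematical Society, 1964.

[18] J. A. Hempel, The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky, J. London Math. Soc. (2) 20 (1979) 435–445.

[19] L. V. Ahlfors, An extension of Schwarz's lemma, Trans. Amer. Math. Soc. 43 (1938) 359–364.
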